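\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\idc}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\JKL}{J_{KL}^{(N)}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bt}{\mathbf{t}}

\title{Quickest detection in coupled systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Zhang, Hadjiliadis, Sch\"afer
and Poor on the asymptotic optimality of the $N$-CUSUM rule for detecting the
earliest of $N$ change points in coupled It\^o processes. The proof uses neither
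partial differential equations nor the optimality of the one-dimensional CUSUM
rule. For equal signal strengths, their bound $\log N$ on the excess detection
delay follows from It\^o's formula and Doob's maximal inequality. One more
proposition shows that the excess delay in fact tends to zero, whatever the
signal strengths. This contains all cases of the original theorem, and it
replaces an incorrect step in the original proof for unequal strengths.
\end{abstract}

\section{Introduction}

Suppose that $N$ sensors record pure noise until a signal reaches them, and that
it reaches each of them at a different unknown time. After that time, the drift
in a sensor may depend on the past readings of all the sensors, as happens when
they are mounted on one vibrating structure. We want to raise an alarm soon
after the earliest of the $N$ change points, while keeping false alarms rare.
The $N$-CUSUM rule runs one cumulative sum (CUSUM) statistic per sensor and
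stops when any of them reaches its threshold.

For a single Brownian sensor, Shiryaev \cite{Shir} and Beibel \cite{Beib} showed
that the CUSUM rule is optimal in the min-max sense of Lorden \cite{Lord}.
Moustakides \cite{Mous} extended this to It\^o processes, with a
Kullback-Leibler measure of delay. Independent Brownian sensors were treated in
\cite{HZP}. For coupled sensors, Zhang, Hadjiliadis, Sch\"afer and Poor
\cite{ZHSP}, continuing \cite{HSP}, bound the asymptotic excess delay of the
$N$-CUSUM rule by $\log K$, where $K$ is the number of sensors with the
strongest signal. They evaluate the rule through boundary value problems and
Sturm-Liouville expansions. The closest later work is that of Zhang,
Rodosthenous and Hadjiliadis \cite{ZRH}, who replace these expansions by
martingale estimates in a model with constant drifts and correlated noise. The
excess delay is shown there to vanish when the weakest sensor is unique, and to
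be bounded otherwise. Both papers bound the optimal delay from below by
extending the measure change argument of \cite{Mous}. For bounded excess delay
in discrete time see \cite{FS}, and for a recent survey see \cite{HK}.

Our main simplification concerns the lower bound. The argument of \cite{Mous}
integrates the delay inequality against the running minimum of the
log-likelihood ratio, and then brings in the false alarm constraint through an
auxiliary function. We observe that a bound on the worst delay is a martingale
$A_\infty$ condition on the reciprocal of the likelihood ratio. One application
of Doob's inequality then gives the lower bound, by a device taken from
Hyt\"onen and P\'erez \cite{HP}. For the upper bound we adapt the argument of
\cite{ZRH}, in a form that covers equal and unequal strengths at once. When
several sensors share the weakest signal, we also use the fact that two CUSUM
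statistics are rarely large together. It follows that the excess delay always
tends to zero. To our knowledge this conclusion is new, as is the use of Doob's
inequality for the lower bound.

The model is described in \S2. In \S3 we bound the delay and the false alarm
time of the $N$-CUSUM rule, and in \S4 we let its thresholds grow. The lower
bounds and the optimality theorems are in \S5. The appendix checks that the
thresholds exist. Only textbook stochastic calculus \cite{RY} is assumed. We
write $s\wedge t=\min\{s,t\}$ and $\mathbb{R}_+=[0,\infty)$, and we quote
results of \cite{HP,ZHSP} by their numbers in the arXiv versions.

\section{Mathematical formulation}

The setting is that of \cite{ZHSP}. Let $(Z^{(1)},\ldots,Z^{(N)})$ be the
coordinate process on $(C(\mathbb{R}_+))^N$, with filtration
$\mathbb{B}=\{\cB_t\}_{t\ge0}$. Let $\alpha_1,\ldots,\alpha_N$ be predictable
functionals of the whole $N$-dimensional path, with the usual Lipschitz and
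linear growth properties. To each vector of change points
$\bt=(\tau_1,\ldots,\tau_N)\in[0,\infty]^N$ there corresponds a law $P_\bt$
under which
\[
dZ^{(i)}_t=\idc{t>\tau_i}\alpha_i(t)\,dt+dw^{(i)}_t,\qquad i=1,\ldots,N,
\]
with independent standard Brownian motions $w^{(i)}$. When all $\tau_i=\infty$
we write simply $P$ and $E$. The energy, the log-likelihood ratio, its running
minimum and the CUSUM statistic of sensor $i$ are
\begin{gather*}
A_i(t)=\frac12\int_0^t\alpha_i(s)^2\,ds,\qquad
u_i(t)=\int_0^t\alpha_i(s)\,dZ^{(i)}_s-A_i(t),\\
m_i(t)=\min_{0\le s\le t}u_i(s),\qquad y_i(t)=u_i(t)-m_i(t).
\end{gather*}

\begin{assumption}
For some constants $1=c_1\le|c_2|\le\cdots\le|c_N|$, each $|c_i\alpha_i|$ is a
modification of $|\alpha_1|$ under every $P_\bt$.
\end{assumption}

Thus $A_i=c_i^{-2}A_1$, and a larger $|c_i|$ means a \emph{weaker} signal. Put
\[
K=\#\{i:|c_i|=1\},\qquad I=\{i:|c_i|=|c_N|\},\qquad L=\#I,
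\]
so that $K$ counts the strongest sensors and $L$ the weakest.

\begin{assumption}\label{energy}
$E\{\exp\sum_iA_i(t)\}<\infty$ for all $t\in\mathbb{R}_+$, and
$P(A_1(\infty)=\infty)=1$.
\end{assumption}

By the theorems of Novikov and Girsanov, the laws $P_\bt$ are equivalent on each
$\cB_t$, with
\begin{equation}\label{density}
\frac{dP_\bt}{dP}\bigg|_{\cB_t}
=\exp\sum_{i=1}^N\big(u_i(t)-u_i(t\wedge\tau_i)\big).
\end{equation}
With $\tilde\tau=\min_i\tau_i$, the detection delay of a $\mathbb{B}$-stopping
rule $T$ is
\begin{equation}\label{delay}
\JKL(T)=\sup_{\bt:\,\tilde\tau<\infty}\operatorname*{ess\,sup}
E_\bt\{A_1(T)-A_1(T\wedge\tilde\tau)\mid\cB_{\tilde\tau}\}.
\end{equation}
It is to be minimized over the class
$\mathbb{B}_\gamma=\{T:E\{A_N(T)\}\ge\gamma\}$. The $N$-CUSUM, or multi-chart
CUSUM, rule with thresholds $\hbar=(h_1,\ldots,h_N)\in(0,\infty)^N$ is
\[
T_\hbar=\inf\{t\ge0:y_i(t)\ge h_i\text{ for some }i\}.
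\]

\section{Multi-chart CUSUM stopping rule $T_\hbar$}

Let $\phi$ be a $C^2$ function with $\phi'(0)=0$. Since $m_i$ decreases only
when $y_i=0$, It\^o's formula under $P_\bt$ gives
\begin{equation}\label{ito}
d\phi(y_i)=(\phi''\mp\phi')(y_i)\,dA_i+\phi'(y_i)\alpha_i\,dw^{(i)},
\end{equation}
with the minus sign before $\tau_i$ and the plus sign after it. As in
\cite{Mous,Shir}, let
\[
g(y)=\e^y-y-1.
\]
The coefficient of $dA_i$ in \eqref{ito} equals $1$ for $\phi(y)=g(y)$ before
$\tau_i$, and for $\phi(y)=g(-y)$ after $\tau_i$. Both functions vanish at $0$
and increase on $\mathbb{R}_+$.

For any stopping rule $T$ and any integer $n\ge1$, put
\[
T^n=T\wedge\inf\Big\{t\ge0:t+A_1(t)+\sum_i|u_i(t)|\ge n\Big\}.
\]
Then $T^n\le n$ and $T^n\uparrow T$. Up to time $T^n$ the processes
$A_i,u_i,m_i,y_i$ are bounded, so the stochastic integrals below, stopped at
$T^n$, are martingales. In particular,
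\begin{equation}\label{mean}
E\{g(y_i(T^n))\}=E\{A_i(T^n)\}.
\end{equation}

The following bounds are adapted from \cite[Propositions 3.1--3.3]{ZRH}.

\begin{proposition}\label{bounds}
For every $\hbar\in(0,\infty)^N$ we have $P(T_\hbar<\infty)=1$, and
\begin{gather}
\Big(\sum_{i=1}^N\frac1{c_i^2g(h_i)}\Big)^{-1}
\le E\{A_1(T_\hbar)\}\le\min_i c_i^2g(h_i),\label{FA}\\
\JKL(T_\hbar)\le\max_i c_i^2g(-h_i).\label{DD}
\end{gather}
\end{proposition}

\begin{proof}
Up to time $T_\hbar$ we have $y_i\le h_i$. So \eqref{mean} and monotone
convergence give the upper bound in \eqref{FA}, and $T_\hbar$ is $P$-a.s.\
finite by Assumption~\ref{energy}. Letting $n\to\infty$ in \eqref{mean}, we get
$E\{g(y_i(T_\hbar))\}=c_i^{-2}E\{A_1(T_\hbar)\}$. Some statistic is at its
threshold at time $T_\hbar$, so
\[
1\le\sum_{i=1}^N\frac{g(y_i(T_\hbar))}{g(h_i)}.
\]
Taking expectations gives the lower bound in \eqref{FA}.

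Next let $\tilde\tau=\tau_i<\infty$ and $S=T_\hbar^n$. By \eqref{ito},
\[
E_\bt\{A_1(S)-A_1(S\wedge\tau_i)\mid\cB_{\tau_i}\}
=c_i^2E_\bt\{g(-y_i(S))-g(-y_i(S\wedge\tau_i))\mid\cB_{\tau_i}\}
\le c_i^2g(-h_i).
\]
Monotone convergence gives \eqref{DD}.
\end{proof}

\section{Asymptotic analysis}

From now on the thresholds are those of \cite{ZHSP}, determined by
\begin{equation}\label{thres}
c_1^2(h_1-1)=\cdots=c_N^2(h_N-1),\qquad E\{A_N(T_\hbar)\}=\gamma.
\end{equation}
The second condition is \cite[(2.12)]{ZHSP}.\footnote{In \cite[\S5]{ZHSP} it is
written as $f(0)=c_N^2\gamma$, where $f$ is a $C^2$ solution of
$\sum_ic_i^{-2}(\partial_i^2-\partial_i)f=-1$ on $\prod_i[0,h_i]$, with
$\partial_if=0$ at $y_i=0$ and $f=0$ at $y_i=h_i$. The two forms agree: by
It\^o's formula $f(y_1,\ldots,y_N)+A_1$ is a local $P$-martingale up to
$T_\hbar$, and $f$ is bounded, so $f(0)=E\{A_1(T_\hbar)\}$.}

\begin{lemma}\label{exist}
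For each $\gamma\ge1$, exactly one $\hbar\in(0,\infty)^N$ satisfies
\eqref{thres}.
\end{lemma}

\begin{proposition}\label{upper}
If $\hbar$ satisfies \eqref{thres}, then as $\gamma\to\infty$,
\[
\JKL(T_\hbar)\le c_N^2(\log\gamma+\log L-1)+o(1).
\]
\end{proposition}

\begin{proof}
By \eqref{FA} we have $\gamma\le g(h_N)$, so $h_N\to\infty$. By \eqref{thres},
$h_i=h_N$ for $i\in I$, and $h_i-h_N\to\infty$ for $i\notin I$. The lower bound
in \eqref{FA} therefore reads
\[
1\le\gamma\sum_{i=1}^N\frac{c_N^2}{c_i^2g(h_i)}=\gamma\,(L+o(1))\,\e^{-h_N}.
\]
Hence $h_N\le\log(L\gamma)+o(1)$. Now apply \eqref{DD}, noting that
$c_i^2g(-h_i)=c_N^2(h_N-1)+c_i^2\e^{-h_i}$.
\end{proof}

\section{Asymptotic optimality of the $N$-CUSUM rule}

For $\hbar$ satisfying \eqref{thres} we have $T_\hbar\in\mathbb{B}_\gamma$, and
the excess delay is
\[
\Delta(\gamma)=\JKL(T_\hbar)-\inf_{T\in\mathbb{B}_\gamma}\JKL(T)\ge0.
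\]
Theorems 5.3, 5.6 and 5.7 of \cite{ZHSP} are the cases $K=N$, $K=1$ and $K<N$ of
the assertion
\begin{equation}\label{claim}
\limsup_{\gamma\to\infty}\Delta(\gamma)\le\log K.
\end{equation}

We first express the delay in terms of the likelihood ratio. Fix a stopping rule
$T$ with finite delay, an integer $n\ge1$ and a sensor $i\in I$, and write
\[
D=c_N^{-2}\JKL(T),\qquad S=T^n.
\]
Let $P_{i,t}$ be the law under which sensor $i$ changes at time $t$ and the
others never change, and let $Q=P_{i,0}$. By \eqref{density},
$dQ=\e^{u_i(S)}dP$ on $\cB_S$. By \eqref{density} and Bayes' rule, for $t\le n$
and bounded $\cB_n$-measurable $X$,
\[
E^Q\{X\mid\cB_t\}=E\{\e^{u_i(n)-u_i(t)}X\mid\cB_t\}=E_{i,t}\{X\mid\cB_t\}.
\]
Under $Q$, the process $u_i-A_i$ stopped at $S$ is a martingale. Since $S\le T$
and $A_i=c_N^{-2}A_1$, definition \eqref{delay} gives, a.s.\ for each
$t\in[0,n]$,
\begin{equation}\label{key}
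E^Q\{u_i(S)\mid\cB_t\}-u_i(S\wedge t)
=E_{i,t}\{A_i(S)-A_i(S\wedge t)\mid\cB_t\}\le D.
\end{equation}

We use Doob's inequality \cite[Chapter II, \S1]{RY} in the following form. Under
any probability measure, if $X\ge0$ is bounded, $p>1$, and $X^*$ is the supremum
of the conditional expectations of $X$ given $\cB_t$ over countably many $t$,
then $\|X^*\|_p\le\frac p{p-1}\|X\|_p$.

\begin{proposition}\label{doob}
Every stopping rule $T$ satisfies
$E\{A_N(T)\}\le\exp\big(1+c_N^{-2}\JKL(T)\big)$. Hence
$\JKL(T)\ge c_N^2(\log\gamma-1)$ for all $T\in\mathbb{B}_\gamma$.
\end{proposition}

\begin{proof}
We may assume that the delay is finite. Take $i=N$ and $p>1$. By \eqref{key} and
Jensen's inequality,
\[
\e^{-u_N(S\wedge t)}\le\e^{D}\big(E^Q\{\e^{-u_N(S)/p}\mid\cB_t\}\big)^p.
\]
The supremum of the left side over rational $t\in[0,n]$ is $\e^{-m_N(S)}$, and
$E^Q\{\e^{-u_N(S)}\}=1$. So \eqref{mean} and Doob's inequality give
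\[
E\{A_N(S)\}\le E\{\e^{y_N(S)}\}=E^Q\{\e^{-m_N(S)}\}
\le\e^D\Big(\frac p{p-1}\Big)^p.
\]
Let $p\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{remark}
Inequality \eqref{key} says that, under $Q$, the conditional arithmetic means of
$\e^{-u_i(S)}$ are at most $\e^D$ times its conditional geometric means. This is
the $A_\infty$ condition. The passage from it to a maximal inequality with
constant $\e$ is the argument of \cite[Lemma 2.1 and Proposition 2.2]{HP}.
\end{remark}

\subsection{Signal-strength symmetry}

\begin{theorem}\label{sym}
If $|c_i|=1$ for all $i$, then $\Delta(\gamma)\le\log N+o(1)$ as
$\gamma\to\infty$.
\end{theorem}

\begin{proof}
Here $c_N^2=1$ and $L=N$. Subtract the bound of Proposition~\ref{doob} from that
of Proposition~\ref{upper}.
\end{proof}

\subsection{Signal-strength asymmetry}

For arbitrary strengths, the same subtraction gives
$\Delta(\gamma)\le c_N^2\log L+o(1)$, which proves \eqref{claim} if $L=1$. The
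case $L>1$ needs a better lower bound.

\begin{remark}
In \cite{ZHSP} the asymmetric cases are deduced from Proposition 5.5 of that
paper, which states that
$\JKL(T_\hbar)=\log\gamma+2\log|c_N|+\log K-1+o(1)$. For $|c_N|>1$ this is
incompatible with Proposition~\ref{doob}. The reason is that \eqref{thres} gives
the lowest thresholds to the $L$ weakest sensors, so these, and not the $K$
strongest, govern the false alarms. For example, if $(c_1,c_2,c_3)=(1,2,2)$,
then \eqref{claim} asserts that $\Delta(\gamma)\to0$, whereas comparison with a
single sensor leaves a gap of $4\log2$.
\end{remark}

The next bound uses all the weakest sensors together. It holds for equal
strengths as well.

\begin{proposition}\label{sharp}
If $\gamma\ge1$ and $7(L-1)\gamma^{-1/4}<1$, then every $T\in\mathbb{B}_\gamma$
satisfies
\[
\JKL(T)\ge c_N^2\Big(\log\gamma+\log L-1
+\log\big(1-7(L-1)\gamma^{-1/4}\big)\Big).
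\]
\end{proposition}

\begin{proof}
We may assume that the delay is finite. With $D$ and $S$ as above, put
$a=E\{A_N(S)\}$ and $V_i=\e^{y_i(S)}$. We claim that, for $i\in I$ and
$j\in I\setminus\{i\}$,
\begin{align}
E\{V_i(\log V_i-D-1)\}&\le0,\label{entropy}\\
E\big\{\sqrt{V_iV_j}\big\}&\le(9+4a)^{3/4}.\label{pair}
\end{align}

The first inequality is a slightly weaker form of \cite[Theorem 2]{Mous}, and we
derive it from \eqref{key}. Fix $x\in\mathbb{R}$ and a finite set
$G\subset[0,n]$. Let $\sigma$ be the first $t\in G$ with $u_i(S\wedge t)<x$, or
$\infty$ if there is none. Using \eqref{key} on each event
$\{\sigma=t\}\in\cB_t$ and summing, we find
$E^Q\{(u_i(S)-x-D)\idc{\sigma<\infty}\}\le0$. As $G$ increases to the set of
rationals in $[0,n]$, this becomes
\[
E^Q\{(u_i(S)-x-D)\idc{m_i(S)<x}\}\le0.
\]
Multiply by $\e^{-x}$ and integrate over $x\in\mathbb{R}$. Since $u_i(S)$ and
$m_i(S)$ are bounded, Fubini's theorem gives
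$E^Q\{\e^{-m_i(S)}(y_i(S)-D-1)\}\le0$, which is \eqref{entropy}.

For \eqref{pair}, let $\psi(y)=\e^{2y/3}+2\e^{-y/3}$. Then $\psi(0)=3$,
$\psi'(0)=0$, $\psi'\ge0$ on $\mathbb{R}_+$, and
\[
\psi=3\e^{-y/3}+\tfrac32\psi',\qquad
\psi''-\psi'=\tfrac23\e^{-y/3}-\tfrac13\psi'.
\]
The noises $w^{(i)}$ and $w^{(j)}$ are independent, and $A_i=A_j=A_N$. So, by
\eqref{ito} and the product rule, the $P$-drift of $\psi(y_i)\psi(y_j)$ with
respect to $dA_N$ is
\[
\psi(y_j)(\psi''-\psi')(y_i)+\psi(y_i)(\psi''-\psi')(y_j)
=4\e^{-(y_i+y_j)/3}-\psi'(y_i)\psi'(y_j)\le4.
\]
Hence $E\{(V_iV_j)^{2/3}\}\le E\{\psi(y_i(S))\psi(y_j(S))\}\le9+4a$, and Jensen's
inequality gives \eqref{pair}.

Now let all indices range over $I$, and put $V=\sum_iV_i$. The inequalities
$1-1/z\le\log z$ and $\log(1+z)\le\sqrt z$, together with the subadditivity of
the square root, give
\begin{align*}
V-\e^{D+1}\le V(\log V-D-1)
&=\sum_iV_i(\log V_i-D-1)+\sum_iV_i\log\Big(1+\sum_{j\ne i}\frac{V_j}{V_i}\Big)\\
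&\le\sum_iV_i(\log V_i-D-1)+\sum_i\sum_{j\ne i}\sqrt{V_iV_j}.
\end{align*}
By \eqref{mean}, $E\{V\}\ge La$. Taking expectations, we obtain
\[
\e^{D+1}\ge La-L(L-1)(9+4a)^{3/4}.
\]
Letting $n\to\infty$, we may take $a=E\{A_N(T)\}$ here, which is finite by
Proposition~\ref{doob}. Since then $a\ge\gamma\ge1$, we have
$(9+4a)^{3/4}\le(13a)^{3/4}\le7a\gamma^{-1/4}$. Therefore
$\e^{D+1}\ge L\gamma\big(1-7(L-1)\gamma^{-1/4}\big)$.
\end{proof}

\begin{theorem}\label{general}
For arbitrary signal strengths and $\hbar$ satisfying \eqref{thres}, both
$\JKL(T_\hbar)$ and $\inf_{T\in\mathbb{B}_\gamma}\JKL(T)$ equal
\[
c_N^2(\log\gamma+\log L-1)+o(1)
\]
as $\gamma\to\infty$. In particular $\Delta(\gamma)\to0$, and \eqref{claim}
holds in all cases.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{upper} and~\ref{sharp} with $\Delta(\gamma)\ge0$.
\end{proof}

\section{Conclusion}

The asymptotic optimality of the $N$-CUSUM rule can be proved without computing
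its delay or its false alarm time exactly. For equal strengths, It\^o's formula
and Doob's inequality suffice (Theorem~\ref{sym}), and the term $-1$ in the
lower bound comes from the constant $\e=\lim_{p\to\infty}(p/(p-1))^p$.
Theorem~\ref{general} covers all strengths. It also shows that every stopping
rule incurs the extra delay $\log N$ in the symmetric case, so the $N$-CUSUM
rule loses nothing in the limit.

\appendix
\section*{Appendix. Proof of Lemma \ref{exist}}

By \eqref{FA}, a solution of \eqref{thres} has $g(h_N)\ge\gamma>g(1)$, so
$h_N>1$. For $h\ge1$ put $h_i=1+c_N^2c_i^{-2}(h-1)$ and
$\Phi(h)=E\{A_N(T_\hbar)\}$. By \eqref{FA}, $\Phi(1)\le g(1)<1$ and
$\Phi(h)\to\infty$ as $h\to\infty$. It remains to show that $\Phi$ is continuous
and strictly increasing.

Let $1\le h<h'$, and let $T\le T'$ be the corresponding rules. Under $P$, the
local martingale $c_i^2g(y_i)-A_1$ stopped at $T'$ is dominated by the
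integrable variable $c_i^2g(h_i')+A_1(T')$, so optional stopping applies to it.
The events $F_i=\{y_i(T)=h_i\}\in\cB_T$ cover almost all paths. Hence
\[
0\le c_N^2\big(\Phi(h')-\Phi(h)\big)
\le\sum_{i=1}^NE\{(A_1(T')-A_1(T))\mathbf{1}_{F_i}\}
\le\sum_{i=1}^Nc_i^2\big(g(h_i')-g(h_i)\big),
\]
and $\Phi$ is continuous. A continuous local martingale is a.s.\ constant on
every interval on which its quadratic variation is constant
\cite[Chapter IV, \S1]{RY}. So on the event $\{A_1(T')=A_1(T)\}$ every $u_i$,
and hence every $y_i$, is a.s.\ constant on $[T,T']$. But
$y_i(T)\le h_i<h_i'=y_i(T')$ for some $i$. The event is therefore null, and
$\Phi(h')>\Phi(h)$. \qed

\end{document}
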